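\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\E}{\mathsf E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Prediction of processes with periodically correlated increments in the case of
finite multiplicity: conditions for attaining the noise-free bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous time process with periodically correlated increments of period $T$ is
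predicted from its past, observed with an uncorrelated noise which has period $S$ and is
delayed by a known time $y$. The mean square error is at least the error without noise.
We assume that the increments and the noise are one-sided moving averages with finitely
many innovations per period, and that the kernel of the increments decays exponentially.
We prove that the excess over the noise-free error is then determined by the exponential
polynomials common to the reproducing kernel spaces of the two pasts. This holds for all
but countably many $y$ if $S/T$ is rational, and for almost all $y$ if $S/T$ is irrational
and the kernel of the noise also decays exponentially. If the space of the signal contains
no nonzero exponential polynomial, the noise-free error is attained at these delays,
whatever the power of the noise. Examples show that the exceptional delays may include any
countable set in the first case and a Cantor set in the second, and that the result fails
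for a noise with infinitely many innovations per period.
\end{abstract}

\section*{Introduction}

This article is concerned with the least error with which a functional
$A\xi=\int_0^\infty a(t)\xi(t)\,dt$ can be predicted from the values of
$\xi(t)+\eta(t-y)$, $t<0$. The signal $\xi$ has periodically correlated $d$th increments
with period $T$. The noise $\eta$ is periodically correlated with period $S$ and is
uncorrelated with the signal. Both covariances and the delay $y$ are known.

Periodically correlated processes go back to Gladyshev \cite{Glad}, and prediction of
processes with stationary increments to Pinsker and Yaglom \cite{PY}. Dubovets'ka and
Moklyachuk \cite{DM} treated periodically correlated processes observed with noise. Luz and
Moklyachuk gave formulas for the error in the case of periodically correlated increments,
first without noise \cite{LM23} and then with a noise of the same period \cite{LM24}. The
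noise-free error $\Delta_*$ is a lower bound for the error $\Delta_y$ in the problem of
\cite{LM24}. We ask when the error can be brought down to this bound.

It is known in communication theory that spectral redundancy may allow one to separate
overlapping cyclostationary signals, see Gardner \cite{Gard} and Petersen and Falconer
\cite{PF}. For a two-sided record and a common period, separation is a rank condition at
real frequencies. The behaviour of a shift-invariant space under other translations of the
whole line was described by Aldroubi et al.\ \cite{ACHKM}. Prediction leads to a different
problem. Two trajectories have to be compared on a half-line only, a loss of rank at a
single complex frequency already matters, and for incommensurate periods there is no
stationary sequence to which the observations can be reduced. We know of no earlier general
result on this problem.

We consider processes of finite multiplicity, that is, one-sided moving averages with
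finitely many innovations per period, and assume that the kernel of the signal decays
exponentially. The excess $\Delta_y-\Delta_*$ is a supremum over the trajectories that the
signal and the noise have in common on $(-\infty,0)$. The main result, Theorem~\ref{main},
states that only exponential polynomials matter in this supremum, unless $y$ belongs to an
exceptional set. This set is
\begin{itemize}
\item countable, if $S/T$ is rational;
\item locally finite, if $S/T$ is rational and the kernel of the noise decays exponentially;
\item of measure zero, if $S/T$ is irrational and the kernel of the noise decays
exponentially. No arithmetic condition on $S/T$ is needed.
\end{itemize}
Many signals, for instance the linearly interpolated random walk, have no nonzero
exponential polynomial among their trajectories. For them $\Delta_y=\Delta_*$ outside the
exceptional set, however strong the noise is. The case of an irrational ratio and a slowly
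decaying noise kernel is not settled here.

Two ideas of the proof come from other fields. We form a consistent pair of difference
equations and remove its apparent singularities, as Sch\"afke and Singer \cite{SS} do for
rational coefficients. We then avoid small denominators by the principle that equality in
Jensen's inequality characterizes outer elements. Its noncommutative form belongs to the
theory of Arveson \cite{Arv}, see Blecher and Labuschagne \cite{BL}. We prove the versions
that we need.

Section~\ref{s1} introduces the processes and their trajectories. Section~\ref{s2} derives
the formula for the excess error by the projection method. The main theorem and a criterion
for removing the noise are in Section~\ref{s3}. Section~\ref{s4} contains the examples that
limit further improvement. The longer proofs are collected in the Appendix.

\section{Processes of finite multiplicity and their trajectories}\label{s1}

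Fix positive integers $d,\tau$ and put $\nabla x(t)=x(t)-x(t-\tau T)$. Thus
$\nabla^d\xi(t)$ is the increment $\xi^{(d)}(t,\tau T)$ of \cite{LM24}. We assume that
\begin{equation}\label{model}
\nabla^d\xi(t)=\sum_{j\in\Z}\varphi(t-jT)\,\vec\varepsilon_j,\qquad
\eta(t)=\sum_{k\in\Z}\psi_0(t-kS)\,\vec\varepsilon^{\,\prime}_k .
\end{equation}
The kernels $\varphi$ and $\psi_0$ are square integrable rows of lengths $M$ and $N$ that
vanish for $t<0$. All entries of all the columns $\vec\varepsilon_j$,
$\vec\varepsilon^{\,\prime}_k$ together form an orthonormal family. Cutting $\varphi$ into
pieces of length $T$ gives the moving average representation of a regular increment
sequence in \cite[Theorem 2.2]{LM24}. We do not require the representations to be canonical.

\begin{defn}
The signal has \emph{finite multiplicity} if $M<\infty$. It has \emph{short memory} if
$e^{\epsilon t}\varphi(t)$ is square integrable for some $\epsilon>0$. The same terms apply
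to the noise, with $N$ and $\psi_0$ in place of $M$ and $\varphi$.
\end{defn}

Infinite $M$ and $N$ are allowed in Sections \ref{s1} and \ref{s2}. Write
$\eta_y(t)=\eta(t-y)$, $\zeta_y=\xi+\eta_y$ and $\psi=\nabla^d\psi_0$. For a process $u$,
let $H^{0-}(u)$ be the closed span of the integrals $\int c(t)u(t)\,dt$, where $c\in L_2$
has bounded support in $(-\infty,0]$.

\begin{defn}
The spaces $\cV$ and $\cW_y$ of \emph{trajectories} of the signal and of the delayed noise
consist of the restrictions to $t<0$ of the functions
\[
\sum_j\varphi(t-jT)x_j\qquad\text{and}\qquad\sum_k\psi(t-y-kS)x'_k,
\qquad x,x'\in\ell_2,
\]
respectively. The norms $\|F\|_\xi$ and $\|F\|_{\eta,y}$ are the least $\ell_2$ norms of
the coefficients. The space of \emph{common trajectories} is $\cC_y=\cV\cap\cW_y$, with
squared norm $\|F\|_\xi^2+\|F\|_{\eta,y}^2$.
\end{defn}

Every $F\in\cV$ has the form $F(t)=\E[\nabla^d\xi(t)\overline{\gamma_F}]$ for a unique
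$\gamma_F\in H^{0-}(\nabla^d\xi)$, and $\|F\|_\xi=\|\gamma_F\|$. In the same way
$F\in\cW_y$ corresponds to $\gamma'_F\in H^{0-}(\nabla^d\eta_y)$. By the Cauchy--Schwarz
inequality,
\begin{equation}\label{loc}
\int_{t_0-T}^{t_0}\Big|\sum_j\varphi(t-jT)x_j\Big|^2dt
\le\|\varphi\|_{L_2}^2\sum_{jT<t_0}\|x_j\|^2 .
\end{equation}
Hence trajectories \emph{vanish at $-\infty$}, in the sense that their $L_2$ norms over
unit intervals tend to zero. An \emph{exponential polynomial} is a finite linear
combination of the functions $t^je^{\lambda t}$. If it is a trajectory, all its exponents
satisfy $\re\lambda>0$.

\section{Projection method and the lower bound for the error}\label{s2}

Let $a\in L_2(0,\infty)$ have bounded support. By \cite[Lemma 3.1]{LM24}, there are square
integrable functions $b,v$ with bounded supports such that
\begin{equation}\label{ABV}
\int_0^\infty ax\,dt=Bx-Vx,\qquad
Bx=\int_0^\infty b\,\nabla^dx\,dt,\quad Vx=\int_{-\tau Td}^0vx\,dt,
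\end{equation}
for every locally square integrable $x$. We use the estimates of \cite{LM24}, which have
the form $\widehat H-V\zeta_y$ with $\widehat H\in H^{0-}(\nabla^d\zeta_y)$. The least mean
square errors with and without noise are therefore
\[
\Delta_y=\operatorname{dist}^2\big(B\xi+V\eta_y,\,H^{0-}(\nabla^d\zeta_y)\big),\qquad
\Delta_*=\operatorname{dist}^2\big(B\xi,\,H^{0-}(\nabla^d\xi)\big).
\]
Spectral densities of finite rank are not invertible, so we cannot use the minimality
condition of \cite{LM24}. We use instead the following lemma, which is a form of the
classical description of a sum of reproducing kernels \cite{Aron}. We call the noise
\emph{removable at the delay $y$} if $H^{0-}(\nabla^d\xi)\subset H^{0-}(\nabla^d\zeta_y)$.

\begin{lem}\label{error}
For $F\in\cC_y$ there is a unique function $G_F$ on $\mathbb R$ which vanishes at $-\infty$
and satisfies $\nabla^dG_F(t)=\E[\nabla^d\xi(t)\overline{\gamma_F}]$, $t\in\mathbb R$. We have
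\begin{equation}\label{excess}
\Delta_y=\Delta_*+\sup_{0\ne F\in\cC_y}
\frac{\big|\int_0^\infty a(t)G_F(t)\,dt\big|^2}{\|F\|_\xi^2+\|F\|_{\eta,y}^2},
\end{equation}
where an empty supremum is zero. The noise is removable at the delay $y$ if and only if
$\cC_y=\{0\}$.
\end{lem}

\begin{proof}
For $c$ as above, the variables $\int c(t)\eta_y(t-n\tau T)\,dt$ are bounded in norm, and
each fixed innovation is orthogonal to them for large $n$. So they tend weakly to zero.
Their successive differences lie in $H^{0-}(\nabla\eta_y)$, and therefore
$H^{0-}(\eta_y)=H^{0-}(\nabla\eta_y)$. Iteration gives
$V\eta_y\in H^{0-}(\nabla^d\eta_y)$.

The function $\E[\eta_y(t)\overline{\gamma'_F}]$, $t<0$, vanishes at $-\infty$ and has
$d$th increment $F$. Its extension by the difference equation is $G_F$. The difference of
two solutions is a polynomial along each progression with step $\tau T$, which gives
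uniqueness.

The orthogonal complement of $H^{0-}(\nabla^d\zeta_y)$ in
$H^{0-}(\nabla^d\xi)\oplus H^{0-}(\nabla^d\eta_y)$ consists of the variables
$\gamma_F-\gamma'_F$, $F\in\cC_y$. This proves the last assertion. The squared distance
from $B\xi+V\eta_y$ to the direct sum is $\Delta_*$. Its inner product with
$\gamma_F-\gamma_F'$ is $BG_F-VG_F$, and \eqref{excess} follows from \eqref{ABV}.
\end{proof}

\begin{exa}\label{walk}
Let $d=\tau=T=1$ and let $\xi$ be the broken line with $\xi(j+1)-\xi(j)=\varepsilon_j$.
Then $\varphi(t)=(1-|t-1|)_+$. Each $G_F$ is a broken line with integer knots which is
constant for $t\ge0$, so the integral in \eqref{excess} equals $G_F(0)\int a$.

Take $S=1$ and $\psi_0=\kappa\varphi$, $\kappa>0$. For $y=0$ the denominator in
\eqref{excess} is $\sum_{j\le0}(|G_F(j)-G_F(j-1)|^2+\kappa^{-2}|G_F(j)|^2)$. Its least
value $e$ under the condition $G_F(0)=1$ satisfies $e=\kappa^{-2}+e/(1+e)$, whence
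\[
\Delta_0=\Delta_*+\frac{\sqrt{1+4\kappa^2}-1}{2}\,\Big|\int a\Big|^2 .
\]
For $y\notin\Z$ a common trajectory has no knots and vanishes at $-\infty$. Hence
$\Delta_y=\Delta_*$ for all $\kappa$.
\end{exa}

The argument with knots does not apply to general kernels. The next section shows that the
phenomenon persists.

\section{Common trajectories of the signal and the delayed noise}\label{s3}

In this section $M,N<\infty$. We rescale time so that $T=1$.

\subsection{An equation in functions of bounded type}

For $\epsilon\ge0$, let $\cN_\epsilon$ be the field of quotients of bounded analytic
functions in the half-plane $\re s>-\epsilon$. Let $\cN^+\subset\cN_0$ be the Smirnov
class. Elements of $\cN_0$ are identified with their boundary values. We use the following
classical facts \cite{Garn,RR}.

\begin{itemize}
\item[(F1)] The poles of $f\in\cN_\epsilon$ satisfy the Blaschke condition
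$\sum(\re s+\epsilon)/(1+|s|^2)<\infty$. On each vertical line in the half-plane,
$\log^+|f(s)|/(1+|s|^2)$ is integrable.
\item[(F2)] A nonzero $f\in\cN_0$ is the product of an outer function, a quotient of
Blaschke products, a factor $e^{\theta(f)s}$, and a quotient of singular inner functions
given by a finite signed singular measure $\nu(f)$ on the imaginary axis. It belongs to
$\cN^+$ if and only if it has no poles, $\theta(f)\le0$ and $\nu(f)\ge0$. Both $\theta$
and $\nu$ are additive on products, and $\theta$ is unchanged by vertical shifts. Moreover,
\[
\theta(f_1+f_2)\le\max(\theta(f_1),\theta(f_2)),\qquad
\nu(f_1+f_2)\ge\min(\nu(f_1),\nu(f_2)),
\]
where $\theta(0)=-\infty$ and $\nu(0)=+\infty$. If $f\in\cN_\epsilon$ is nonzero and
$\epsilon>0$, then $\nu(f)=0$.
\item[(F3)] An integrable function on the imaginary axis belongs to $\cN^+$ if and only if
its inverse Fourier transform vanishes for $t<0$.
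\end{itemize}

Put
\[
\sigma f(s)=f(s+2\pi i),\qquad \rho f(s)=f(s+2\pi i/S),
\]
\[
z=e^{-s},\qquad q=e^{-2\pi i/S},\qquad \mu=e^{-2\pi iy/S}.
\]
We call $f$ \emph{periodic} if $\sigma f=f$. Such an $f$ is a function of $z$, and $\rho$
acts on it by the rotation $z\mapsto qz$.

\begin{lem}\label{per}
A periodic element of $\cN_\epsilon$ is a quotient of bounded analytic functions of $z$ in
the disc $|z|<e^\epsilon$. In particular, if it is nonzero, its $\theta$ is an integer,
namely the order of its pole at $z=0$.
\end{lem}

\begin{proof}
Write $f=f_1/f_2$ with bounded $f_1,f_2$, and let $w=e^{-\alpha s}(1+\epsilon+s)^{-2}$,
$0\le\alpha\le1$. The sums $P_i=\sum_k\sigma^k(f_iw)$ are bounded and periodic, and
$fP_2=P_1$. Take $s$ with $f_2(s)\neq0$. Then $e^{\alpha s}P_2(s)$ is an absolutely
convergent Fourier series in $\alpha$ with a nonzero coefficient. So $P_2\ne0$ for some
$\alpha$.
\end{proof}

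Let $\Phi,\Psi,\Psi_0$ be the Laplace transforms of $\varphi,\psi,\psi_0$. For
$x,x'\in\ell_2$ define, on the imaginary axis,
\[
X(s)=\sum_jx_je^{-js},\qquad Y(s)=\sum_kx'_ke^{-(y+kS)s}.
\]

\begin{lem}\label{transform}
The function $F(t)=\sum_j\varphi(t-j)x_j$ coincides with $-\sum_k\psi(t-y-kS)x'_k$ for
$t<0$ if and only if
\begin{equation}\label{eq}
h:=\Phi X+\Psi Y\in\cN^+ .
\end{equation}
Here $\sigma X=X$ and $\rho Y=\mu Y$. The function $F$ is an exponential polynomial on
$t<0$ if and only if $\Phi X$ belongs to $\cN_0$, has finitely many poles, and satisfies
$\theta(\Phi X)\le0$, $\nu(\Phi X)\ge0$.
\end{lem}

\begin{proof}
The $L_1$ norm of $\Phi X/(1+s)$ on the axis is at most $C\|x\|$. By \eqref{loc} and
approximation by finite sequences, this function is the transform of the convolution of
$F$ with $e^{-t}1_{t>0}$. The same holds for the second sum. A function vanishes on $t<0$
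exactly when this convolution does, so (F3) gives \eqref{eq}. In the same way, $F$ is an
exponential polynomial on $t<0$ if and only if $\Phi X$ differs from an element of $\cN^+$
by a strictly proper rational function with poles in $\re s>0$. It remains to apply (F2).
\end{proof}

Fix a field $\K=\cN_\epsilon$ that contains the entries of $\Phi$ and $\Psi$. Keep a
maximal subfamily of the entries of $\Phi$ that is linearly independent over the periodic
elements of $\K$. The product $\Phi X$ is preserved if $X$ is multiplied by a suitable
fixed periodic matrix over $\K$. Do the same for $\Psi$, $Y$ and $\rho$. We call the
resulting $\Phi,X,\Psi,Y$ \emph{reduced} and keep the notation, including $M$ and $N$.

\begin{lem}\label{reduction}
There are an integer $r\le MN$ and matrices $\Xi\in GL_r(\K)$, $P_1$, $P_2$ over $\K$, all
independent of $y$, such that $R=(\rho\Xi)\Xi^{-1}$ is periodic and the following holds.
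To every reduced solution of \eqref{eq} there correspond a column $Z$ of $r$ entries of the
vectors $\mu^{-n}\rho^nX$ and a column $U$ such that
\begin{equation}\label{system}
\rho Z-\mu RZ=\rho U-\mu RU=:K,\qquad X=P_1Z+U_1,\qquad Y=P_2Z+U_2 .
\end{equation}
The entries of $U,U_1,U_2$ are finite linear combinations of the functions
$\mu^{-n}\sigma^m\rho^nh$, with coefficients in $\K$ that depend neither on $y$ nor on the
solution.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

For incommensurate periods, \eqref{system} is an equation over an irrational rotation. It
is handled by the next lemma, where $L_2$ and $H^2$ refer to the unit circle.

\begin{lem}\label{key}
Let $|q|=1$, let $R$ be an $r\times r$ matrix function holomorphic on the closed unit disc,
and let $R^{(n)}(z)=R(q^{n-1}z)\cdots R(z)$. Suppose that
$\lim_n\|R^{(n)}\|_\infty^{1/n}\le1$. Then, for almost every $\mu$ with $|\mu|=1$, every
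column $Z\in L_2$ with $Z(qz)-\mu R(z)Z(z)\in H^2$ belongs to $H^2$.
\end{lem}

\begin{proof}
See Appendix.
\end{proof}

\subsection{The main theorem and the criterion for removing the noise}

\begin{thm}\label{main}
Let the signal and the noise have finite multiplicity, and let the signal have short memory.
\begin{itemize}
\item[(a)] If $S/T$ is rational, then for all but countably many $y$ the exponential
polynomials that belong to $\cC_y$ are dense in $\cC_y$.
\item[(b)] If $S/T$ is rational and the noise has short memory, then for all $y$ outside a
locally finite set, $\cC_y$ is a finite-dimensional space of exponential polynomials.
\item[(c)] If $S/T$ is irrational and the noise has short memory, then for almost all $y$,
$\cC_y$ is a finite-dimensional space of exponential polynomials.
\end{itemize}
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

Replacing $\eta$ by $\kappa\eta$, $\kappa>0$, changes neither $\cC_y$ nor $G_F$. So
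Lemma~\ref{error} gives the following.

\begin{cor}\label{cor}
In each case of Theorem~\ref{main}, let $y$ be a non-exceptional delay. Then the supremum
in \eqref{excess} may be taken over exponential polynomials. In cases (b) and (c) the error
for the noise $\kappa\eta$ stays bounded as $\kappa\to\infty$. If
\begin{equation}\label{cond}
\cV\ \text{contains no nonzero exponential polynomial},
\end{equation}
then in all three cases $\Delta_y=\Delta_*$ for every $a$ and every $\kappa$.
\end{cor}

Condition \eqref{cond} concerns the signal alone, and it is exact in the following sense.

\begin{thm}\label{criterion}
Let the signal have finite multiplicity and short memory, and fix $S>0$. If \eqref{cond}
holds, then every noise with period $S$, finite multiplicity and short memory is removable
at almost every delay. If \eqref{cond} fails, then some such noise is removable at no delay.
\end{thm}

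\begin{proof}
The first assertion follows from Theorem~\ref{main} and Lemma~\ref{error}. Let $F\in\cV$
be a nonzero exponential polynomial, and let the row $e(t)$ be a basis of the span of its
translates. The exponents have positive real parts, so $\nabla$ is invertible on this span.
Put $G=\nabla^{-d}F$ and $\psi_0(t)=\chi(t)e(t)$, where $\chi(t)=(1-|t/S-1|)_+$. For any
$y$ write $G(t)=e(t-y-kS)x'_k$. The vectors $x'_k$ decay exponentially as $k\to-\infty$.
Since $\sum_k\chi(t-kS)=1$, we have $G(t)=\sum_{y+kS<0}\psi_0(t-y-kS)x'_k$ for $t<0$.
Hence $F\in\cC_y$.
\end{proof}

\begin{lem}\label{rankone}
Let $M=1$ and $\Phi\neq0$; short memory is not required. Condition \eqref{cond} holds if
and only if, on every progression $s_0+2\pi i\Z$ with $\re s_0>0$, the least order of
vanishing of $\Phi$ is attained at infinitely many points. In particular, it holds if
$\Phi$ has no zeros in $\re s>0$.
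\end{lem}

\begin{proof}
If $F$ is a nonzero exponential polynomial, Lemma~\ref{transform} shows that $X$ is
meromorphic and that $\Phi X$ has a finite nonempty set of poles. Since $X$ is periodic,
the condition fails on the progression through such a pole. Conversely, if the least order
$\ell$ is attained only finitely often, take $X=(z-e^{-s_0})^{-\ell-1}$.
\end{proof}

For example, \eqref{cond} holds for all cardinal $B$-spline kernels, for which
$\Phi(s)=((1-e^{-s})/s)^n$. Example~\ref{walk} is the case $n=2$.

\section{Exceptional delays and limits of the assumptions}\label{s4}

The signal of Example~\ref{walk} satisfies \eqref{cond}. It already exhibits large
exceptional sets, and it shows that the results do not pass to the limit of infinite
multiplicity.

\begin{thm}\label{examples}
Let $\xi$ be the signal of Example~\ref{walk} and let $\int a\ne0$.
\begin{itemize}
\item[(i)] For every countable set $E\subset[0,1)$ there is a noise with $S=N=1$ such that
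$\Delta_y>\Delta_*$ for all $y\in E$. If $E$ is finite, the noise can be taken with short
memory.
\item[(ii)] There are an irrational $S$ and a noise with period $S$, $N=1$ and short memory
such that $\Delta_y>\Delta_*$ on a Cantor set of delays.
\item[(iii)] There are noises $\eta^{[N]}$ with period $1$, finite multiplicity and short
memory that converge in mean square, at each $t$, to a stationary noise $\eta$, and have
the following property. For all but countably many $y$ the error equals $\Delta_*$ for
every $\eta^{[N]}$, whereas for $\eta$ and every $y$
\[
\Delta_y\ge\Delta_*+\frac3{10}\Big|\int a\Big|^2 .
\]
\end{itemize}
\end{thm}

\begin{proof}
See Appendix.
\end{proof}

The assumption on the memory of the signal cannot be omitted either.

\begin{thm}\label{singular}
There are a signal and a noise with $d=\tau=T=S=M=N=1$ such that \eqref{cond} holds and the
noise is removable at no delay.
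\end{thm}

\begin{proof}
Let $\Theta=e^{-1/s}$ and $J=\exp(-\frac12\coth\frac s2)$. The function $J$ is a periodic
singular inner function with the same mass at $0$ as $\Theta$. Put
$\Phi=\Psi_0=(J/\Theta)(1+s)^{-2}$. Lemma~\ref{rankone} gives \eqref{cond}. For $y\in[0,1)$
let
\[
X=J^{-1}\sum_k\sigma^k(e^{-ys}\Phi),\qquad Y=-e^{-ys}J^{-1}\sum_k\sigma^k\Phi .
\]
Both are bounded on the axis, and the terms with $k\ne0$ in both sums are divisible by
$\Theta$. Hence, modulo $\cN^+$, both $\Phi X$ and $-\Psi_0Y$ equal
$e^{-ys}\Phi/(\Theta(1+s)^2)$. This function is not in $\cN^+$. By Lemma~\ref{transform},
applied with $\psi_0$ in place of $\psi$, we obtain a nonzero $G\in\cV$ with
$\nabla G\in\cC_y$. Since $G$ vanishes at $-\infty$, we have $\nabla G\ne0$.
\end{proof}

\section*{Conclusions}

We have examined the lower bound $\Delta_y\ge\Delta_*$ for a signal and a noise of finite
multiplicity, the signal having short memory. If the periods are commensurate, then outside
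a countable set of delays the only obstacles to equality are common exponential polynomials.
If they are incommensurate and the noise has short memory, the same holds outside a null
set. When the signal has no such trajectories, the error at these delays equals the
noise-free error at every noise level.

The word ``countable'' cannot be replaced by ``finite'' in the first statement, nor
``null'' by ``countable'' in the second. The error for a noise of infinite multiplicity
cannot in general be obtained as the limit of the errors for truncations of its moving
average representation. We do not know whether exponential polynomials are dense in $\cC_y$
for almost all $y$ when $S/T$ is irrational and the noise does not have short memory.

\section*{Appendix}

\noindent\emph{\textbf{Proof of Lemma \ref{reduction}.}}

We first recall why the Casorati determinant $\det(\sigma^m\Phi)_{0\le m<M}$ of a reduced
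row is nonzero. Otherwise the span of all the rows $\sigma^m\Phi$, $m\geq0$, is a proper
$\sigma$-invariant subspace of $\K^M$. Its reduced echelon basis is then periodic, so a
nonzero periodic column annihilates $\Phi$. This contradicts the reduction. Similarly,
$\det(\rho^n\Psi)_{0\le n<N}\ne0$.

Take columns of indeterminates $\mathsf X_n$ and $\mathsf Y_m$, $m,n\in\Z$, of lengths $M$
and $N$. Let $\mathcal E$ be the space of finite $\K$-linear forms in their entries, modulo
the span of the forms
\[
e_{mn}=(\sigma^m\rho^n\Phi)\mathsf X_n+(\sigma^m\rho^n\Psi)\mathsf Y_m .
\]
By the first determinant, each $\mathsf X_n$ is expressed in $\mathcal E$ through
$\mathsf Y_0,\dots,\mathsf Y_{M-1}$. By the second, each $\mathsf Y_m$ is expressed through
$\mathsf X_0,\dots,\mathsf X_{N-1}$. Hence $r=\dim\mathcal E\le MN$. Moreover, $\mathcal E$
has a basis $\mathsf Z$ made of entries of the $\mathsf X_n$ and a basis $\mathsf Z'$ made
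of entries of the $\mathsf Y_m$. In $\mathcal E$ write
\begin{equation}\label{formal}
\mathsf Z=\Xi\mathsf Z',\qquad \mathsf X_0=P_1\mathsf Z,\qquad \mathsf Y_0=P_2\mathsf Z .
\end{equation}

Extend $\sigma$ to forms by $\sigma\mathsf X_n=\mathsf X_n$,
$\sigma\mathsf Y_m=\mathsf Y_{m+1}$, and $\rho$ by $\rho\mathsf X_n=\mathsf X_{n+1}$,
$\rho\mathsf Y_m=\mathsf Y_m$. These maps permute the $e_{mn}$, so they act on
$\mathcal E$. We get $\rho\mathsf Z=(\rho\Xi)\mathsf Z'=R\mathsf Z$. Both $\mathsf Z$ and
$\rho\mathsf Z$ are fixed by $\sigma$, and $\mathsf Z$ is a basis. Therefore $\sigma R=R$.

Now substitute $\mathsf X_n=\mu^{-n}\rho^nX$ and $\mathsf Y_m=\sigma^mY$. The form $e_{mn}$
becomes $\mu^{-n}\sigma^m\rho^nh$. So \eqref{formal} gives $Z=\Xi Z'+U$ and the last two
relations in \eqref{system}, with $U,U_1,U_2$ as stated. Since $\rho Z'=\mu Z'$, we obtain
$\rho(Z-U)=\mu R(Z-U)$, which is the first relation. \qed

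\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{key}.}}

On rows $f\in H^2$ define
\[
(\mathcal Bf)(z)=f(qz)R(z),\qquad \cT_w=I-w\mathcal B,\qquad \cM_w=\overline{\cT_wH^2}.
\]
The spectral radius of $\mathcal B$ is at most $1$, so $\cM_w=H^2$ for $|w|<1$. Multiply
the relation for $Z$ by $f(qz)$ and integrate over the circle. This gives
$\oint(\cT_{q\mu}f)Z\,dz=0$ for all $f\in H^2$. It therefore suffices to prove that
$\cM_w=H^2$ for almost all $|w|=1$.

We have $\cT_w(zf)=z\cT_{qw}f$, so $z\cM_{qw}\subset\cM_w$. The \emph{volume} of a finite
family modulo a subspace means the square root of the Gram determinant of its components
orthogonal to that subspace. Let $e_1,\dots,e_r$ be the constant coordinate rows. Let
$g_n(w)$ be the volume of $\cT_we_1,\dots,\cT_we_r$ modulo the span of all
$\cT_w(z^ke_i)$, $1\le k<n$. Then $g_n(w)$ decreases to the volume $g(w)$ of the same
family modulo $z\cM_{qw}$. Comparison with the volume modulo $zH^2$ gives
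\begin{equation}\label{vol}
g(w)\ge|\det(I-wR(0))|,\qquad\text{with equality for }|w|<1 .
\end{equation}
Since $R(0)^n=R^{(n)}(0)$, this determinant has no zeros in $|w|<1$. By Jensen's formula,
the logarithm of its modulus has mean zero on each circle $|w|=t\le1$. Let $\Gamma(t)$ be
the mean of $\log g$ on $|w|=t$. Then $\Gamma(t)=0$ for $t<1$.

The exterior product $\Omega_L(w)$ of the vectors $\cT_w(z^ke_i)$, $0\le k<L$,
$1\le i\le r$, is a Hilbert space valued polynomial in $w$ of degree at most $rL$.
Successive orthogonalization gives
\[
\|\Omega_L(w)\|=\prod_{k=0}^{L-1}g_{L-k}(q^kw).
\]
By rotation invariance and monotone convergence, the mean of $L^{-1}\log\|\Omega_L\|$ on
$|w|=t$ tends to $\Gamma(t)$. The function $\log\|w^{-rL}\Omega_L(w)\|$ is subharmonic in
the variable $1/w$ on the whole plane. So its mean on $|w|=1$ does not exceed its mean on
$|w|=t<1$. It follows that
\[
\Gamma(1)\le\Gamma(t)+r\log(1/t)=r\log(1/t).
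\]
Letting $t\to1$ we get $\Gamma(1)\le0$. Hence \eqref{vol} is an equality, with nonzero
sides, for almost all $|w|=1$.

For such $w$, let $f_i\in\cM_w$ be the component of $\cT_we_i$ orthogonal to $z\cM_{qw}$.
The Gram matrix of the $f_i$ is the sum of the Gram matrices of the $f_i(0)$ and of the
$f_i-f_i(0)$. The first summand is positive definite and has the same determinant as the
sum. So the second summand is zero, and $\cM_w$ contains all constants. For almost every
$w$ this holds at all the points $q^kw$, $k\ge0$. Since $z^k\cM_{q^kw}\subset\cM_w$, the
space $\cM_w$ then contains all polynomials. \qed

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{main}.}}

We may assume that both kernels are nonzero. If $S/T$ is rational, we group the innovations
over a common period. This preserves finite multiplicity and short memory, so we may take
$S=T=1$. In case (a) let $\K=\cN_0$. In cases (b) and (c) let $\K=\cN_\epsilon$, where
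$\epsilon>0$ and $e^{\epsilon t}\varphi,\,e^{\epsilon t}\psi\in L_2$. Let $X,Y$ be the
reduced solution of \eqref{eq} given by $F\in\cC_y$. None of the exceptional sets below
depends on $F$. We check the conditions of Lemma~\ref{transform}.

\smallskip
\emph{Step 1. The exponential factor.} Suppose that the entries of $X,Y$ are in $\cN_0$,
as will be shown in Steps 2 and 8. Then $\Phi X$ lies in a fixed space of dimension at
most $M$ over the periodic elements of $\cN_0$. By (F2) and Lemma~\ref{per}, elements of
this space whose values of $\theta$ are distinct modulo $1$ are linearly independent. So,
unless $\Phi X=0$, the number $\theta(\Phi X)$ lies in one of at most $M$ fixed classes
modulo $1$. Since $e^{ys}Y$ is fixed by $\rho$, the number $\theta(\Psi Y)+y$ likewise lies
in one of at most $N$ fixed classes modulo $S$. If $\theta(\Phi X)>0$, then \eqref{eq}
forces $\theta(\Phi X)=\theta(\Psi Y)$. Thus $\theta(\Phi X)\le0$ for all $y$ outside at
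most $MN$ classes modulo $\Z+S\Z$.

\smallskip
\emph{Step 2. Equal periods: a fixed denominator.} In Steps 2--4 we have $\rho=\sigma$.
Then $R^n=(\sigma^n\Xi)\Xi^{-1}$ for all $n\in\Z$. By (F1),
\[
\sum_{n\ne0}n^{-2}\log^+\|\Xi(s+2\pi in)\|<\infty
\]
for almost every $s$. At such points the spectral radii of $R(s)$ and $R(s)^{-1}$ are at
most $1$, so all eigenvalues have modulus $1$. Near a generic point the eigenvalues are
analytic in $s$, and hence they are constant. Thus $\det(I-\mu R)$ is a nonzero polynomial
in $\mu$ with constant coefficients.

Exclude its roots. Then $Z=(I-\mu R)^{-1}K$. Clearing the denominators of the fixed
coefficients in \eqref{system}, we find a bounded analytic function $Q\ne0$ in
$\re s>-\epsilon$, independent of $y$ and $F$, such that
\begin{equation}\label{Q}
QX\ \text{and}\ QY\ \text{have entries in}\ \cN^+ .
\end{equation}
Here $\epsilon=0$ in case (a). We also record the shifts of \eqref{eq}:
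\begin{equation}\label{shifts}
(\sigma^k\Phi)X+\mu^k(\sigma^k\Psi)Y=\sigma^kh\in\cN^+,\qquad k\in\Z .
\end{equation}

\smallskip
\emph{Step 3. Equal periods: poles.} The poles of $X$ in $\re s>0$ lie on progressions
$s_0+2\pi i\Z$ that consist of zeros of $Q$. There are countably many such progressions.
In case (b) there are finitely many, since each contributes at least a fixed positive
amount to the Blaschke sum for $\re s>-\epsilon$.

Fix one of them, and let $\ell$ be the order of the zero of $Q$ at $s_0$. The principal
parts $u,u'$ of $X,Y$ at $s_0$ have order at most $\ell$, so they lie in fixed
finite-dimensional spaces. Let $A_ku$ and $A'_ku'$ be the principal parts of
$(\sigma^k\Phi)u$ and $(\sigma^k\Psi)u'$ at $s_0$. By \eqref{shifts},
\[
A_ku+\mu^kA'_ku'=0,\qquad k\in\Z .
\]
Regard this as a linear system over the field $\C(\mu)$. Choose a basis of its solutions
whose entries are polynomials in $\mu$, of degree at most $L$, say. For all but finitely
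many values of $\mu$, this basis stays independent and a maximal nonzero minor of the
system stays nonzero. For these values the basis spans all numerical solutions.

If $(u,u')$ is a basis element and $|k|>L$, then $A_ku$ and $\mu^kA'_ku'$ have no power of
$\mu$ in common. So both vanish. Consequently, outside a finite set of $\mu$, the function
$\Phi X$ has no pole at $s_0+2\pi ik$ for $|k|>L$.

In case (b) we have $\nu(Q)=0$, so $\nu(\Phi X)\ge0$. Together with Step 1, this shows that
$F$ is an exponential polynomial for all $y$ outside a finite set modulo $1$.

\smallskip
\emph{Step 4. Equal periods: singular factors and density.} Consider case (a). Let
$\lambda$ be the least nonnegative measure with $\nu(X_i)\ge-\lambda$ for all entries of
$X$. By \eqref{Q}, $\lambda\le\nu(Q)$. We claim that $\lambda=0$ for all solutions, except
for countably many $\mu$.

For a set $I$ of $N$ integers put $\Psi_I=\det(\sigma^k\Psi)_{k\in I}$. Let $\nu_0$ be the
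infimum of the measures $\nu(\Psi_I)$ over all $I$ with $\Psi_I\ne0$. For such an $I$, take
the equations \eqref{shifts} with $k$ in $I$ or among the $M$ integers that follow
$\max I$. Their determinant $D_I(\mu)$ is a Laurent polynomial in $\mu$. Its lowest
coefficient is $\pm\Psi_I$ times a shift of the Casorati determinant of $\Phi$. The signal
has short memory, so this coefficient has singular measure $\nu(\Psi_I)$. By Cramer's rule
and Laplace expansion, $D_I(\mu)$ and the entries of $D_I(\mu)X$ are
$\cN^+$-combinations of the minors $\Psi_{I'}$. Therefore
\begin{equation}\label{sing}
\nu(D_I(\mu))\ge\nu_0+\lambda .
\end{equation}

Suppose that uncountably many $\mu$ admit a solution with $\lambda=\lambda_\mu\ne0$. By the
definition of $\nu_0$, there is a single $I$ such that the inequality
$\nu_0+\lambda_\mu\le\nu(\Psi_I)$ fails for uncountably many $\mu$. Take densities with
respect to the finite measure $\nu(Q)+\nu(\Psi_I)$. Let $E_\mu$ be the set on which the
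density of $\nu_0+\lambda_\mu$ exceeds that of $\nu(\Psi_I)$. Infinitely many $E_\mu$ have
measure greater than a fixed positive number. So for every $n$ there are distinct
$\mu_1,\dots,\mu_n$ such that $\bigcap_iE_{\mu_i}$ has positive measure. For large $n$,
Lagrange interpolation expresses the lowest coefficient of $D_I$ as a linear combination of
the $D_I(\mu_i)$. By \eqref{sing}, $\nu(\Psi_I)\ge\min_i(\nu_0+\lambda_{\mu_i})$. This is
false on $\bigcap_iE_{\mu_i}$, and the claim follows.

Now let $y$ lie outside the countable sets found so far. By Lemma~\ref{per}, the poles of
$X$ in the unit disc satisfy the Blaschke condition. Let $\beta_n(z)$ be the Blaschke
product over the poles with $|z|>1-1/n$, counted with multiplicities and normalized by
$\beta_n(0)>0$. Then $\beta_n\to1$ boundedly and in measure on the circle. Multiply the
original, unreduced $X$ and $Y$ by $\beta_n$. This preserves \eqref{eq} and gives elements
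$F_n\in\cC_y$ that converge to $F$. The poles of $\beta_n\Phi X$ lie on finitely many
progressions, with finitely many on each by Step 3. So each $F_n$ is an exponential
polynomial, and (a) is proved.

\smallskip
\emph{Step 5. Incommensurate periods: preparation.} In Steps 5--8 we treat case (c). We may
take $x_j=0$ for $j\ge0$ and $x'_k=0$ for $y+kS\ge0$. Then the unreduced $X,Y$ are analytic
in $\re s<0$. The function
\[
\sum_j\varphi(t-j)x_j+\sum_k\psi(t-y-kS)x'_k
\]
vanishes for $t<0$, and its product with $e^{\epsilon t}$ lies in $L_2$ by the triangle
inequality. Hence $h\in\K$, and the relations $h=\Phi X+\Psi Y$ and \eqref{system} hold
between meromorphic functions in the strip $-\epsilon<\re s<0$. The entries of
$U,U_1,U_2,K$ lie in $\K$, and $K$ is periodic because $Z$ and $R$ are. If $r=0$, we may go
directly to the last paragraph of Step 8.

Choose $c\in(0,\epsilon)$ so that $\Xi^{\pm1}$ and the matrices used in the reduction have
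no poles on the line $\re s=-c$. Let $\mathbb D$ be the closed disc $|z|\le e^c$. Call a
matrix \emph{regular} at a point if it is holomorphic and invertible there. By
Lemma~\ref{per}, $R$ is regular and $K$ is holomorphic on $\mathbb D$, except at finitely
many interior points. The function $Z$ is holomorphic near $\partial\mathbb D$.

For $z_0=e^{-s_0}\in\mathbb D$ put $s_{mn}=s_0+2\pi im+2\pi in/S$. We shall use the
following fact twice.

\begin{quote}
$(*)$ Let $n_0\ge1$. The poles of finitely many elements of $\K$ cannot contain, for every
$m\in\Z$, one of the two rays $\{s_{mn}:n\ge n_0\}$ and $\{s_{mn}:n\le-n_0\}$.
\end{quote}

\noindent Indeed, the points $s_{mn}$ are distinct and lie on one vertical line. The ray
with index $m$ contributes at least $\mathrm{const}/(1+|m|)$ to the Blaschke sum, and this
contradicts (F1).

\smallskip
\emph{Step 6. Removal of the singularities of $R$.} Put
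$R^{(n)}=(\rho^n\Xi)\Xi^{-1}$ for $n\in\Z$. These matrices are periodic, and
$R^{(n+1)}=(\rho^nR)R^{(n)}=(\rho R^{(n)})R$.

Let $z_0\ne0$, and choose $n_0$ so that $R$ is regular at $q^nz_0$ for $|n|\ge n_0$. We
claim that $R^{(2n_0)}$ is regular at $q^{-n_0}z_0$. If not, then for every $m$ the matrix
$\Xi$ fails to be regular at $s_{m,n_0}$ or at $s_{m,-n_0}$. The relation $\rho\Xi=R\Xi$
carries this failure along the corresponding ray, contrary to $(*)$.

Let $\cO_{z_0}$ be the ring of holomorphic germs at $z_0$. By the claim, the module
\[
\Lambda_{z_0}=(R^{(n)})^{-1}\cO_{z_0}^r
\]
is the same for all $n$ with $|n|\ge n_0$, of either sign. It equals $\cO^r_{z_0}$ unless
both the forward and the backward orbit of $z_0$ meet a singularity of $R$. This happens
for only finitely many $z_0$. At the origin put
$\Lambda_0=\sum_{n\in\Z}(R^{(n)})^{-1}\cO_0^r$. The values of $\theta$ on the entries of
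$\Xi(\rho^n\Xi)^{-1}$ are bounded above uniformly in $n$. So
$\cO_0^r\subset\Lambda_0\subset z^{-\ell}\cO_0^r$ for some $\ell$. At every point of
$\mathbb D$ we have $R\Lambda_{z_0}=\rho\Lambda_{qz_0}$.

Consider the rational columns that lie in every $\Lambda_{z_0}$ and have no finite poles
outside $\mathbb D$. They form a $\C[z]$-module between $p\,\C[z]^r$ and $p^{-1}\C[z]^r$
for some polynomial $p$, hence a free module of rank $r$. By Hermite interpolation it
generates each $\Lambda_{z_0}$. Let the columns of $D^{-1}$ be a basis of this module. Then
$(\rho D)RD^{-1}$ maps each $\cO^r_{z_0}$ onto itself. Replace $Z,U,\Xi,R,K,P_i$ by
\[
DZ,\quad DU,\quad D\Xi,\quad(\rho D)RD^{-1},\quad(\rho D)K,\quad P_iD^{-1}.
\]
The relations \eqref{system} persist. The new $R$ is regular on all of $\mathbb D$, and it
still depends neither on $y$ nor on $F$.

\smallskip
\emph{Step 7. Removal of the poles of $K$.} Consider an orbit $q^nz_0$, $z_0\ne0$, that
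contains a pole of $K$. Choose $n_0$ so that there are no poles for $|n|\ge n_0$. Define
principal parts $\pi_n$ at $q^nz_0$ by $\pi_n=0$ for $n\le-n_0$ and by the requirement that
$\rho\pi_{n+1}-\mu R\pi_n-K$ be holomorphic at $q^nz_0$.

Suppose that $\pi_{n_0}\ne0$. Since $R$ is regular, $\pi_n\neq0$ for all $n\ge n_0$. Fix
$m$ and use $\rho U-\mu RU=K$. If $U$ has a pole at $s_{m,-n_0}$, it has poles on the whole
ray $n\le-n_0$. If it has none, then $U-\pi_n$ is holomorphic at $s_{mn}$ for $n\ge-n_0$,
so $U$ has poles on the whole ray $n\ge n_0$. This contradicts $(*)$.

Hence only finitely many $\pi_n$ are nonzero. Their sum over the finitely many orbits
concerned is a rational function $Z_0$. For a sufficiently large integer $\ell$, the
function $\widetilde Z=z^\ell(Z-Z_0)$ has the property that
\begin{equation}\label{final}
\rho\widetilde Z-\mu q^\ell R\widetilde Z\quad\text{is holomorphic on }\mathbb D .
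\end{equation}

\smallskip
\emph{Step 8. Analytic continuation.} Let $l_n$ be the mean of $\log^+\|R^{(n)}\|$ on
$\partial\mathbb D$. By (F1), applied to $\Xi^{\pm1}$ on the line $\re s=-c$, we have
$\sum_{n\ge1}l_n/n^2<\infty$. So $\liminf l_n/n=0$. For fixed $n$,
\[
\log\|R^{(kn)}(z)\|\le\sum_{i=0}^{k-1}\log^+\|R^{(n)}(q^{in}z)\|=k(l_n+o(1)),
\qquad k\to\infty,
\]
uniformly on $\partial\mathbb D$, by Weyl's equidistribution theorem. The norms
$\|R^{(n)}\|_\infty$ are submultiplicative, and it follows that
$\lim\|R^{(n)}\|_\infty^{1/n}\le1$.

Apply Lemma~\ref{key} on $\mathbb D$, and exclude those $\mu$ for which some $\mu q^\ell$
lies in its null set. By \eqref{final}, $\widetilde Z$ continues holomorphically to
$\mathbb D$. So $Z$ is meromorphic on $\mathbb D$.

By \eqref{system}, the entries of $X$ and $Y$ now continue to elements of $\cN_c$. On the
imaginary axis these continuations agree with the original functions, which are the
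boundary values from the left. In particular, $\nu(\Phi X)\ge0$. By Lemma~\ref{per}, the
poles of $X$ in $\re s>0$ lie on finitely many progressions with step $2\pi i$. In the same
way, the poles of $Y$ lie on finitely many progressions with step $2\pi i/S$. A pole of
$\Phi X=h-\Psi Y$ lies on a progression of each kind, and two such progressions meet at
most once. So $\Phi X$ has finitely many poles. By Step 1 and Lemma~\ref{transform}, for
almost every $y$ each $F\in\cC_y$ is an exponential polynomial.

\smallskip
\emph{Step 9. Finite dimension.} Suppose that all elements of the Hilbert space $\cC_y$ are
exponential polynomials. Define the order of $F$ as the dimension of the span of
$F(\cdot-t)$, $t\ge0$. By \eqref{loc}, the elements of order at most $n$ form a closed set.
By Baire's theorem one of these sets contains a ball, so all orders are at most $2n$ for
some $n$. If $\cC_y$ were infinite-dimensional, a generic linear combination of suitable
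elements would contain more than $2n$ different terms $t^je^{\lambda t}$. Its order would
then exceed $2n$. This completes (b) and (c). \qed

\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{examples}.}}

Here $\Phi(s)=((1-e^{-s})/s)^2$. Suppose that, for some $x,x'\in\ell_2$,
\begin{equation}\label{G}
G(t):=\sum_jx_j\varphi(t-j)=\sum_k\psi_0(t-y-kS)x'_k,\qquad t<0 .
\end{equation}
Then $F=\nabla G\in\cC_y$ and $G_F(0)=x_{-1}$. So, by Lemma~\ref{error} and
Example~\ref{walk}, $\Delta_y>\Delta_*$ whenever $x_{-1}\ne0$.

\smallskip
(i) Enumerate $E$ as $y_1,y_2,\dots$ and put $z_n=1-2^{-n}$. Let $\beta_n$ be the Blaschke
product with zeros $z_m$, where $m\ne n$ runs over the indices of $E$. Put
\[
\Psi_0(s)=\Phi(s)\sum_n2^{-n}\beta_n(e^{-s})e^{-(1-y_n)s},\qquad
c_n=2^{-n}z_n\beta_n(z_n)\ne0 .
\]
The sum is bounded in $\re s>0$, so $\Psi_0$ is the transform of a kernel. If $E$ is
finite, the sum is bounded in a larger half-plane, and the kernel has short memory. The
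function $e^{-y_ns}\Psi_0-c_n\Phi$ vanishes at all zeros of $e^{-s}-z_n$. Hence its
quotient by $e^{-s}-z_n$ lies in $\cN^+$. By Lemma~\ref{transform}, \eqref{G} holds for
$y=y_n$ with $X=c_n/(z-z_n)$, and then $x_{-1}=c_n$.

\smallskip
(ii) We choose, in this order, numbers $m_1=100,c_1,m_2,c_2,\dots$, where $c_n\ge1$ and
$m_{n+1}$ is an integer multiple of $m_n$ with $m_{n+1}\ge100m_n$. Put
\[
\frac1S=1+\sum_{i\ge1}\frac1{m_i},\qquad
p_n=m_n\Big(1+\sum_{i\le n}\frac1{m_i}\Big)\in\Z,\qquad \delta_n=m_n-p_nS .
\]
Then $0.9<S<1$ and $0.9\,m_n/m_{n+1}<\delta_n<2m_n/m_{n+1}$. Once $c_n$ is fixed, take
$m_{n+1}$ so large that these bounds guarantee $\delta_n<\delta_{n-1}/3$ (for $n\ge2$) and
\begin{equation}\label{choice}
c_ne^{m_n}\min(2,\delta_nu)\le2^{-n-2}\log(2+u),\qquad u\ge0 .
\end{equation}
The number $S$ is irrational because $0<\delta_n\to0$. Define
\[
\Psi_0(s)=\Phi(s)\exp\sum_nc_n\big(e^{-m_ns}-e^{-p_nSs}\big).
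\]
By \eqref{choice}, $|\Psi_0(s)|\le C(1+|s|)^{-7/4}$ for $\re s\ge-1$. So $\Psi_0$ is the
transform of a kernel $\psi_0$ with short memory.

Consider the formal series
\[
\sum_j\alpha_jz^j=\exp\sum_nc_nz^{m_n},\qquad \sum_k\alpha'_kz^k=\exp\sum_nc_nz^{p_n},
\]
whose coefficients are nonnegative and are taken to be zero at negative indices. We have
the identity of locally finite sums
\begin{equation}\label{ident}
\sum_j\alpha_j\varphi(t-j)=\sum_k\alpha'_k\psi_0(t-kS),\qquad t\in\mathbb R .
\end{equation}
Indeed, if the three sums in the exponents are cut after $n$ terms, it follows by the
Laplace transform. The truncated kernels converge to $\psi_0$ in $L_2$ by dominated
convergence, and each coefficient is eventually independent of $n$.

For a finite set $I$ of indices, let $m_I,p_I,\delta_I$ be the sums of $m_n,p_n,\delta_n$
over $I$, and let $c_I=\prod_{n\in I}c_n$. Replace $t$ by $t+m_I+1$ in \eqref{ident} and
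drop the terms that vanish for $t<0$. We obtain \eqref{G} with
\[
y=-1-\delta_I,\qquad x_j=\alpha_{m_I+1+j}/c_I\ \ (j\le-1),\qquad
x'_k=\alpha'_{p_I+k}/c_I\ \ (k\le1).
\]
Denote this pair of finite sequences by $\mathbf x(I)$. Note that $x_{-1}\ge1$.

Let $I\subset\{1,\dots,n-1\}$. For $j<2m_n$ we have
$\alpha_j=c_n\alpha_{j-m_n}+\widetilde\alpha_j$, where $\widetilde\alpha_j$ is determined
by the first $n-1$ terms of the exponent. The same holds for $\alpha'_k$ with $k<2p_n$.
Hence $\mathbf x(I\cup\{n\})-\mathbf x(I)$ is $1/c_n$ times a finite sequence that depends
only on $I$, $m_1,\dots,m_n$ and $c_1,\dots,c_{n-1}$. We choose $c_n$ so that all these
differences have $\ell_1$ norm at most $2^{-n}$.

Now let $I$ be any set of positive integers. The pairs $\mathbf x(I\cap[1,n])$ converge in
$\ell_1$, so the corresponding sums in \eqref{G} converge in $L_2$. In the limit \eqref{G}
holds with $x_{-1}\ge1$ and $y=-1-\sum_{n\in I}\delta_n$. These delays form a Cantor set.

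\smallskip
(iii) Let $w$ be a Wiener process independent of the signal, and let
$\eta(t)=\int_{-\infty}^te^{-(t-u)}dw(u)$. Expand $dw$ on each interval $[k,k+1)$ in a
fixed real orthonormal basis $e_1,e_2,\dots$ of $L_2(0,1)$. This gives \eqref{model} with
$S=1$, $N=\infty$ and kernel entries $\int_0^{\min(t,1)}e^{-(t-u)}e_n(u)\,du$, $t\ge0$. Let
$\eta^{[N]}$ retain the first $N$ entries. These noises have short memory and converge to
$\eta$ in mean square. By Corollary~\ref{cor}, outside a countable set of delays the error
equals $\Delta_*$ for all of them.

For the noise $\eta$, take $\gamma'=\int_{-1}^0(2+u)\,dw(u-y)$. Then $\E|\gamma'|^2=7/3$
and, for $t<0$,
\[
\E[\eta_y(t)\gamma']=(1+t)_+=\varphi(t+1).
\]
On $t<0$ this function coincides with its increment. So it is a common trajectory $F$ with
$\|F\|^2_\xi\le1$, $\|F\|^2_{\eta,y}\le7/3$ and $G_F(0)=1$. Formula \eqref{excess} gives
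the stated bound. \qed

\end{document}
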